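# A Short Proof of the $(1-\frac1k)$ Bound for Constrained Max $k$-Cut on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samei and Solis-Oba used local search to obtain approximation ratio $1-\frac1k$ for max $k$-cut, max multiway cut and max Steiner $k$-cut on hypergraphs with non-negative weights. We prove their theorem in one paragraph, by starting the classical greedy algorithm from $k$ terminals and charging each hyperedge to its last endpoint. This gives the ratio in polynomial time, without the factor $1-\varepsilon$ lost in making their local search polynomial. A second short argument, for integer weights, recovers the guarantee of the local search algorithm itself, together with its ratio $1-\frac{|V_{max}|}{|V|}$ under size constraints, where $V_{max}$ is the largest part returned. For directed max $k$-cut the greedy algorithm yields ratio $\frac{k-1}{2k}\ge\frac{k-1}{3k-2}$.

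## 1 INTRODUCTION

Let $H=(V,E)$ be a hypergraph with $n$ nodes and non-negative hyperedge weights $w$, and let $2\le k\le n$. A partition of $V$ into non-empty parts $V_1,\dots,V_k$ *cuts* a hyperedge if no part contains all of its endpoints. The constrained max $k$-cut problem asks for a feasible partition whose cut hyperedges have maximum total weight. Samei and Solis-Oba (2018) study five notions of feasibility.

- Max Steiner $k$-cut: a set $T\subseteq V$ of at least $k$ terminals is given, and every part must meet $T$.
- Max multiway cut: the case $|T|=k$.
- Max $k$-cut: the case $T=V$.
- Capacitated max $k$-cut: $|V_i|\le s_i$ for given numbers $s_1,\dots,s_k$.
- Max $k$-cut with given sizes of parts: $|V_i|=s_i$.

We call the first three *terminal problems* and the last two *size problems*, and we consider only feasible instances. A hyperedge with one endpoint is never cut, so we delete all such hyperedges. We write $w(F)$ for the weight of a set $F\subseteq E$, and $W=w(E)$. No solution weighs more than $W$.

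The main theorem of Samei and Solis-Oba, their Theorem 1, gives a $(1-\frac1k)$-approximation algorithm for the terminal problems. Their proof derives one family of local optimality inequalities for moves of non-terminals and another for swaps of terminals. It sums the two families separately and then cancels the terminal terms. Their search is not known to stop in polynomial time, so they also invoke a theorem of Orlin et al. (2004), at the cost of a factor $1-\varepsilon$.

Sections 2 and 3 give a complete proof that needs none of these steps. Once $k$ terminals are placed in different parts, the constraint is met and all later choices are free. Each hyperedge is then examined once, when its last endpoint is placed.

The remaining sections show that their other guarantees also have short proofs. In Section 4 a single count bounds the output of their local search for all five problems. It also shows that, with integer weights, a suitable choice of steps reaches the bounds exactly in polynomial time. Section 5 treats directed hypergraphs.

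**Related Work:** The greedy rule and its averaging analysis are due, for unconstrained max $k$-cut on graphs, to Sahni and Gonzalez (1976); see also Vazirani (2001). The rule is the derandomization of a uniformly random assignment by conditional expectations. We claim no new technique and no simplification of that classical case. Our observation is that the argument covers terminals and hyperedges at no extra cost. The only earlier proof that we know for the terminal problems on hypergraphs is that of Samei and Solis-Oba.

On graphs, local search was applied by Liu et al. (2006) to a generalization of max multiway cut, and by Gaur et al. (2008) to the capacitated problem. On hypergraphs, Zhu and Guo (2011) analysed local search for max $k$-cut, and Ageev and Sviridenko (2000) used pipage rounding for given sizes of parts. Semidefinite programming beats $1-\frac1k$ for unconstrained graphs (Frieze and Jerrum, 1997).

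Our analyses of local search use the same moves and swaps as Samei and Solis-Oba, and they streamline the double counting in that paper. The idea of using an average over neighbours both to bound local optima and to reach the bound quickly appears in Grover (1992). None of our proofs depends on a cited result.

## 2 THE GREEDY ALGORITHM

Given disjoint sets $V_1,\dots,V_k$, which need not cover $V$, and a node $u$, define

$$d_j(u)=w\big(\{e\in E : u\in e,\ e\setminus\{u\}\subseteq V_j\}\big).$$

**Algorithm Greedy**$(H,w,T)$
**Input:** Hypergraph $H$, weights $w$, set $T$ of at least $k$ terminals.
**Output:** A partition $V_1,\dots,V_k$ in which every part meets $T$.

1. Choose distinct terminals $t_1,\dots,t_k$ and set $V_j=\{t_j\}$ for each $j$.
2. Take the other nodes in any order. Add each node $u$ to a set $V_j$ for which the current value $d_j(u)$ is smallest.

Step 1 makes the output feasible. A hyperedge needs to be inspected only when its last endpoint is placed, so the algorithm takes $O(nk+\sum_{e\in E}|e|)$ arithmetic operations and comparisons.

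## 3 MAX K-CUT, MAX MULTIWAY CUT AND MAX STEINER K-CUT

For a node $u$ placed in Step 2, let $E_u$ be the set of hyperedges whose last endpoint to be placed is $u$. When the turn of $u$ comes, $d_j(u)$ is the weight of the hyperedges of $E_u$ that stay uncut if $u$ joins $V_j$. No hyperedge $e$ is counted for two values of $j$, because $e\setminus\{u\}$ is non-empty. Hence the chosen part leaves uncut a weight of

$$\min_j d_j(u)\le \frac{w(E_u)}{k}. \tag{1}$$

The sets $E_u$ are disjoint. A hyperedge in none of them has all its endpoints among $t_1,\dots,t_k$, so it is cut. Summing (1), the total uncut weight is at most $W/k$. This proves the main theorem.

**THEOREM 1.** *For max $k$-cut, max multiway cut and max Steiner $k$-cut on hypergraphs with non-negative weights, Greedy finds in polynomial time a feasible partition of cut weight at least $(1-\frac1k)W$. In particular, it is a $(1-\frac1k)$-approximation algorithm.*

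## 4 LOCAL SEARCH AND THE SIZE PROBLEMS

In this section the weights are integers, as in the algorithm of Samei and Solis-Oba. Fix a feasible partition with cut weight $S$. There are two kinds of operation.

- A *move* sends a node $u\in V_i$ to another part $V_j$. Its *score* is $d_i(u)-d_j(u)$.
- A *swap* exchanges two nodes in different parts. Its score is the sum of the scores of its two moves.

Their algorithm performs feasible operations of positive score until none is left. We call a feasible partition with no such operation *stable*.

Define a list $L$ of feasible operations, and numbers $a_1,\dots,a_k$, as follows.

- For a terminal problem, mark one terminal in each part. Let $L$ consist of all swaps of two marked nodes and all moves of unmarked nodes, and put $a_j=1$.
- For a size problem, let $L$ consist of all swaps, and put $a_j=|V_j|$.

In both cases each node outside $V_j$ is sent to $V_j$ by exactly $a_j$ operations of $L$. So the total score of $L$ is

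$$\sigma=\sum_{i\ne j}a_j\sum_{u\in V_i}\big(d_i(u)-d_j(u)\big).$$

Put $A=\sum_j a_j$ and $a=\max_j a_j$, and consider the coefficient of $w(e)$ in $\sigma$.

If $e\subseteq V_i$, then $e$ occurs only in positive terms, and its coefficient is $|e|(A-a_i)\ge 2(A-a)$.

If $e$ is cut, then it occurs only in negative terms, once for each endpoint $u$ such that $e\setminus\{u\}$ lies in a single part. There are at most two such endpoints. Indeed, when $|e|\ge3$ there is at most one, since two such sets $e\setminus\{u\}$ would intersect and cover $e$, putting $e$ inside one part. So the coefficient is at least $-2a$. Therefore

$$\sigma\ge 2(A-a)(W-S)-2aS=2D,\qquad\text{where } D=(A-a)W-AS. \tag{2}$$

A stable partition has $\sigma\le0$, so $D\le 0$. This says that $S\ge(1-\frac aA)W$, which is the required bound.

Inequality (2) also controls the running time. An operation raises $S$ by at least its score. To see this, note that the hyperedges in the positive terms of the score are distinct and all become cut. A hyperedge that becomes uncut contains a single relocated node and has its other endpoints in that node's destination, so it appears in a negative term.

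The list has at most $nA$ operations. Thus, while $D>0$, its highest score is at least $2D/(nA)$. Performing that operation leaves every $a_j$ unchanged and replaces $D$ by at most $(1-\frac2n)D$. Since $D$ is an integer and $D\le nW$, we reach $D\le0$ after $O(n\log(nW))$ such steps.

**THEOREM 2.** *Let the weights be non-negative integers. Every stable partition has cut weight at least $(1-\frac1k)W$ for the terminal problems, and at least $(1-\frac{|V_{max}|}{n})W$ for the size problems, where $V_{max}$ is its largest part. From any feasible partition, repeatedly performing the highest-scoring operation of $L$ reaches the corresponding bound in polynomial time.*

**Corollary 1.** *If, in addition, every hyperedge has at least three endpoints, then Theorem 2 holds for the size problems with the factor $1-\frac{|V_{max}|}{3n-2|V_{max}|}$.*

*Proof.* The two bounds on the coefficients become $3(A-a)$ and $-a$. So $\sigma\ge D'$, where $D'=3(A-a)W-(3A-2a)S$, and a stable partition has $D'\le0$. While $D'>0$, the highest score is at least $D'/(nA)$. Since $3A-2a\ge A$, each step replaces $D'$ by at most $(1-\frac1n)D'$, and we finish as before. □

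This factor is at least the factor $1-\frac{|V_{max}|}{2n-|V_{max}|}$ derived in the proof of Corollary 1 of Samei and Solis-Oba.

## 5 DIRECTED MAX K-CUT

Now each hyperedge consists of a set of tails and a disjoint set of heads. It is *forward* in an ordered partition $V_1,\dots,V_k$ if some tail lies in an earlier part than some head. The aim is to maximize the forward weight. We delete hyperedges with no tail or no head, as they are never forward.

A cut hyperedge has a tail and a head in different parts, so it is forward in the partition or in its reverse. Run Greedy with $T=V$, ignoring directions, and return the better of the two orders. By Theorem 1 its forward weight is at least $\frac12(1-\frac1k)W$.

The directed local search of Samei and Solis-Oba also has a short analysis. They state it for integer weights and for hyperedges having one head or one tail. Say that a move *destroys* a forward hyperedge if the hyperedge is no longer forward afterwards. Their algorithm moves $u$ to a later part if the uncut hyperedges with $u$ as a head outweigh the hyperedges destroyed. It moves $u$ to an earlier part if the uncut hyperedges with $u$ as a tail do so. When no move qualifies, it returns the better of the partition and its reverse.

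At that point let $F$ be the forward weight, $R$ the forward weight of the reverse, and $U$ the uncut weight. Add up the stopping conditions of all moves.

- An uncut hyperedge in $V_i$ is counted for the $k-i$ later moves of a head and the $i-1$ earlier moves of a tail. So it is counted at least $k-1$ times.
- Let a forward hyperedge have its earliest tail in $V_\alpha$ and its latest head in $V_\beta$, so that $\alpha<\beta$. It is destroyed only if a sole tail before $V_\beta$ moves to one of $V_\beta,\dots,V_k$, or a sole head after $V_\alpha$ moves to one of $V_1,\dots,V_\alpha$. So it is counted at most $(k-\beta+1)+\alpha\le k$ times.

Hence $(k-1)U\le kF$, and

$$W\le F+R+U\le\frac{3k-2}{k-1}\max\{F,R\}.$$

**THEOREM 3.** *Directed max $k$-cut on hypergraphs with non-negative weights has a polynomial-time approximation algorithm with ratio $\frac{k-1}{2k}\ge\frac{k-1}{3k-2}$. Moreover, whenever the directed local search above stops, its output has forward weight at least $\frac{k-1}{3k-2}W$. Neither statement restricts the number of heads or tails of a hyperedge.*
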